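\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Pow}{\mathbb{P}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\dia}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\PTIME}{\textsc{PTime}}
\newcommand{\NPTIME}{\textsc{NPTime}}
\newcommand{\EXPTIME}{\textsc{ExpTime}}
\renewcommand{\phi}{\varphi}

\title{Lower Bounds on Width and \emph{Reductio}\\
in Extensions of the Relational Syllogistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
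\maketitle

\begin{abstract}
\noindent
Pratt-Hartmann and Moss showed that the relational syllogistic with
negated nouns, $\cR^\dagger$, has no finite, sound and complete set of
syllogistic rules, even with \emph{reductio ad absurdum}. Assuming
$\PTIME\neq\NPTIME$, they also showed that the relational syllogistic
with relative clauses in subjects, $\cR^*$, has no finite, sound and
refutation-complete set of rules without \emph{reductio}. We prove both
statements, with no complexity-theoretic assumption, for every extension
of these fragments by finitely many isomorphism-invariant
sentence-forms. We also make them quantitative. Say that a derivation
has width $k$ if none of its formulas or inferences involves more than
$k$ nouns. There are unsatisfiable sets of $O(n)$
$\cR^\dagger$-formulas with no refutation of width $n$ by sound
inferences and \emph{reductio}. There are unsatisfiable sets of $O(n)$
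$\cR^*$-formulas for which every such refutation of width $k\leq n$
nests \emph{reductio} to depth at least $\lfloor n/k\rfloor$ and uses it
at least $2^{\lfloor n/k\rfloor}-1$ times. Both families use a single
verb. The first bound is optimal up to a constant factor, and so, for
fixed $k\geq6$, are the depth and the exponent in the second. Rules with
eigenvariables lie outside the scope of these results.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}
A syllogistic language may be able to state the premises of an argument
and yet have no way of recording what follows from them. Here is an
instance:
\begin{equation}
\begin{array}{l}
\textsf{Every artist admires some poet}\\
\textsf{No beekeeper admires any dentist}\\
\textsf{No carpenter admires any non-dentist}\\
\hline
\textsf{Nothing is at once an artist, a beekeeper and a carpenter.}
\end{array}
\label{eq:argument}
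\end{equation}
The argument is valid, since a poet admired by such an individual could
be neither a dentist nor a non-dentist. Each premise mentions two nouns,
which is the most that a sentence of the relational syllogistic can do,
but the conclusion needs three. When a syllogistic language turns out to
have no complete set of rules, one may therefore suspect that it merely
lacks a few sentence-forms in which to store intermediate conclusions.

Pratt-Hartmann and Moss~\cite{PHM} found three failures of completeness.
Call a proof system \emph{indirect} if it allows \emph{reductio ad
absurdum}, and \emph{direct} otherwise. The relational syllogistic $\cR$
has no finite, sound and complete direct system. The fragment $\cR^*$,
in which subjects may contain relative clauses, has a finite, sound and
complete indirect system; but if $\PTIME\neq\NPTIME$, no finite, sound
direct system even refutes all its unsatisfiable sets. The fragments
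$\cR^\dagger$ and $\cR^{*\dagger}$, which add negated nouns to $\cR$ and
$\cR^*$, have no finite, sound and complete system of either kind. In
the first case our suspicion is correct: Pratt-Hartmann~\cite{PH14}
later found a small extension of $\cR$ with a complete direct system.

We show that the other two failures cannot be repaired in this way, and
we measure how severe they are. Our measure is \emph{width}, the largest
number of nouns involved in a single formula or inference. We allow
auxiliary formulas of any kind whose truth is invariant under
isomorphism, and any collection of sound inferences, finite or not.
Finitely many rules for finitely many sentence-forms always have bounded
width. The results are as follows.

(i) For every $n\geq2$ there is an unsatisfiable set of $O(n)$
$\cR^\dagger$-formulas which has no refutation of width $n$, direct or
indirect (Theorem~\ref{theo:dagger}). The whole set can be refuted by a
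single inference of width $O(n)$, so the bound is optimal up to a
constant factor. In particular, no extension of $\cR^\dagger$ or
$\cR^{*\dagger}$ by finitely many sentence-forms has a finite, sound and
complete indirect system.

(ii) For every $n\geq2$ there is an unsatisfiable set of $O(n)$
$\cR^*$-formulas all of whose refutations of width $k\leq n$ nest
\emph{reductio} to depth at least $\lfloor n/k\rfloor$ and apply it at
least $2^{\lfloor n/k\rfloor}-1$ times (Theorem~\ref{theo:star}). A
finite system of width $6$ achieves depth $O(n)$ with $2^{O(n)}$
applications (Proposition~\ref{prop:upper}). In particular, the
assumption $\PTIME\neq\NPTIME$ can be dropped from the result on
$\cR^*$, which moreover holds for every extension by finitely many
sentence-forms.

Both families use just one verb. This is the least possible, since the
verb-free fragments have finite, complete direct systems~\cite{PHM}.
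Because width counts only nouns, the method also applies to terms nested
to any depth. In Section~\ref{sec:nested} we use it to rule out finite
syllogistic systems for six languages of Kruckman and Moss~\cite{KM}.
Our lower bounds do not cover calculi with eigenvariable conditions,
such as natural deduction with individual variables. Nor do they exclude
finite sets of rule schemes whose variables range over Boolean
combinations of nouns, since these have unbounded width.

\section{Preliminaries}
\label{sec:prelim}
\subsection{The fragments and their extensions}
\paragraph{Syntax and semantics}
We use the notation of~\cite{PHM}. There are countably infinite sets of
\emph{nouns} ($m,o,p,q,u,x,y,z$) and \emph{verbs} ($r,s$). A
\emph{literal} $l$ is $p$ or $\bar p$, and $t$ stands for $r$ or
$\bar r$. An \emph{e-term} is $l$, $\exists(l,t)$ or $\forall(l,t)$. A
\emph{c-term} is $l$, $\exists(p,t)$ or $\forall(p,t)$; it is
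\emph{positive} if it contains no bar. A structure $\fA$ has a non-empty
domain $A$, and interprets nouns as subsets of $A$ and verbs as subsets
of $A^2$. A bar denotes complementation, and
\begin{align*}
\exists(l,t)^\fA&=\{a\in A:(a,b)\in t^\fA\text{ for some }b\in l^\fA\},\\
\forall(l,t)^\fA&=\{a\in A:(a,b)\in t^\fA\text{ for all }b\in l^\fA\}.
\end{align*}
Thus each e-term $e$ has a complement $\bar e$; for instance, that of
$\exists(l,t)$ is $\forall(l,\bar t)$. Double bars are deleted.

The formula $\forall(e,e')$ says that $e^\fA\subseteq e'^\fA$, and the
formula $\exists(e,e')$ that $e^\fA\cap e'^\fA\neq\emptyset$. We do not
distinguish $\exists(e,e')$ from $\exists(e',e)$, or $\forall(e,e')$
from $\forall(\bar e',\bar e)$. The formulas $\forall(e,e')$ and
$\exists(e,\bar e')$ are each other's \emph{negations}. The relational
fragments are defined by the terms they permit:
\begin{center}
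\begin{tabular}{l|l|l}
Fragment & $e$ & $e'$\\
\hline
$\cR$ & noun & c-term\\
$\cR^*$ & positive c-term & c-term\\
$\cR^\dagger$ & literal & e-term\\
$\cR^{*\dagger}$ & e-term & e-term
\end{tabular}
\end{center}
The verb-free parts of $\cR$ and $\cR^\dagger$ are called $\cS$ and
$\cS^\dagger$.

\paragraph{Extensions}
For a set $S$ of nouns, let $\fA\res S$ be the reduct of $\fA$ which
keeps the nouns in $S$ and \emph{all} the verbs. A \emph{language} is a
set $\cL$ of objects, called formulas, together with a truth-relation
between structures and formulas. We require that each $\phi\in\cL$ come
with a finite set $N(\phi)$ of nouns, such that
\begin{equation}
\fA\res N(\phi)\cong\fB\res N(\phi)\quad\text{implies}\quad
(\fA\models\phi\Leftrightarrow\fB\models\phi).
\tag{Inv}\label{eq:inv}
\end{equation}
We also require that $\phi$ have a negation $\bar\phi\in\cL$, true
exactly when $\phi$ is false, with $N(\bar\phi)=N(\phi)$ and
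$\bar{\bar\phi}=\phi$. This is harmless for lower bounds, as missing
negations can always be added. In the fragments above, $N(\phi)$ is the
set of nouns occurring in $\phi$, and has at most two members.

An \emph{extension} of a fragment is a language which includes it. A
\emph{finite extension} is one obtained by adding finitely many
sentence-forms, each with finitely many places for nouns and verbs. The
conclusion of~\eqref{eq:argument} exhibits such a form. So does any
sentence of first-order or higher-order logic, with or without
generalized quantifiers. An \emph{absurdity} is a formula true in no
structure, for example $\exists(p,\bar p)$.

\subsection{Width and \emph{reductio ad absurdum}}
\paragraph{Systems of bounded width}
An \emph{inference} is a pair $\Theta/\theta$ consisting of a finite set
of formulas and a formula. It is \emph{sound} if $\Theta\models\theta$,
and it \emph{involves} the nouns in the sets $N(\phi)$, for
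$\phi\in\Theta\cup\{\theta\}$. A \emph{system of width $k$} is a pair
$(\cL,\X)$, where $\cL$ is a language in which $|N(\phi)|\leq k$ for
every $\phi$, and $\X$ is a set of sound inferences in $\cL$, each
involving at most $k$ nouns. The system is \emph{over} a fragment if
$\cL$ extends that fragment. We do not ask that $\X$ be decidable or
closed under substitution.

A \emph{syllogistic rule} is an inference used as a scheme: its
instances are obtained by substituting nouns for nouns and verbs for
verbs. Substitution does not increase the number of nouns. Hence, in a
finite extension, the instances of a finite set of sound syllogistic
rules form a system of width $k$, for all sufficiently large $k$.

A \emph{direct derivation} is a finite tree built from inferences in
$\X$. An \emph{indirect derivation} may also use the rule (RAA), which
turns a derivation of an absurdity into a derivation of $\theta$, and
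discharges any number of occurrences of the premise $\bar\theta$. Direct
derivations count as indirect ones. A \emph{refutation} of $\Theta$ is a
derivation of an absurdity whose undischarged premises lie in $\Theta$.
A direct or indirect system is \emph{complete} if it derives $\theta$
from $\Theta$ whenever $\Theta\models\theta$, and
\emph{refutation-complete} if it refutes every unsatisfiable set.

\paragraph{Depth}
The \emph{depth} of a derivation is the largest number of applications
of (RAA) on a branch. It is convenient to work with a more generous
notion, which lets earlier conclusions be reused for free. Fix
$(\cL,\X)$. We define by recursion the \emph{$j$-closed} subsets of
$\cL$, writing $\cl_j(\Theta)$ for the intersection of all $j$-closed
supersets of $\Theta$. A set is $0$-closed if it is closed under $\X$. A
set $\Delta$ is $(j+1)$-closed if it is closed under $\X$ and contains
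every $\theta$ such that $\cl_j(\Delta\cup\{\bar\theta\})$ contains an
absurdity.

Each $\cl_j$ is monotone. It follows that intersections of $j$-closed
sets are $j$-closed, so that $\cl_j(\Theta)$ is the least $j$-closed
superset of $\Theta$. By induction on derivations, whatever is derivable
from $\Theta$ in depth at most $j$ belongs to $\cl_j(\Theta)$. The next
lemma adapts a familiar argument about tree-like resolution (see
Kullmann~\cite{Kullmann}).

\begin{lemma}
\label{lma:count}
If $\Theta$ has a refutation with fewer than $2^{j+1}-1$ applications of
\textup{(RAA)}, then $\cl_j(\Theta)$ contains an absurdity.
\end{lemma}
\begin{proof}
We use induction on the number $M$ of applications, for all $j$ and
$\Theta$ at once. The case $M=0$ is clear. Let $M>0$, so that $j\geq1$.
Choose an application with no other between it and the root, and let
$\theta$ be its conclusion. The part of the derivation above it refutes
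$\Theta\cup\{\bar\theta\}$. The remainder, with $\theta$ as a new leaf,
refutes $\Theta\cup\{\theta\}$. These two refutations have together
$M-1\leq2^{j+1}-3$ applications, so one of them has fewer than $2^j-1$.
By the inductive hypothesis, there is $\psi\in\{\theta,\bar\theta\}$
such that both $\cl_{j-1}(\Theta\cup\{\bar\psi\})$ and
$\cl_j(\Theta\cup\{\psi\})$ contain absurdities. The first fact gives
$\psi\in\cl_j(\Theta)$, whence
$\cl_j(\Theta\cup\{\psi\})=\cl_j(\Theta)$.
\end{proof}

\section{Parity constraints: local solutions}
\label{sec:parity}
Both lower bounds encode the same contradiction, namely Tseitin's parity
equations~\cite{Tseitin} on an expander graph. In this section we
describe its local solutions and say what we need from an encoding. For
a set $U$ of vertices in a graph, let $\partial U$ be the set of edges
with exactly one end in $U$. The following is the only outside result on
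which our proofs depend.

\begin{proposition}[see Bollob\'as~\cite{Bollobas}]
\label{prop:expander}
There is a constant $\eta>0$ such that, for every sufficiently large
even $\nu$, some $3$-regular graph on $\nu$ vertices satisfies
$|\partial U|\geq\eta|U|$ whenever $|U|\leq\nu/2$.
\end{proposition}

From now on, fix $n\geq2$ and such a graph $(V,E)$, with
$\nu\geq12n/\eta$ and $\nu=O(n)$. Write $E_v$ for the set of three edges
at $v$. If $g$ is a function with values in $\Ftwo$ and $Y$ is a subset
of its domain, write $g(Y)$ for the sum of the values of $g$ on $Y$. Fix
$\chi:V\to\Ftwo$ with $\chi(V)=1$. The equations
\begin{equation}
f(E_v)=\chi(v)\qquad(v\in V)
\label{eq:parity}
\end{equation}
have no solution $f:E\to\Ftwo$, since their sum is $0=1$.

\paragraph{Local solutions}
Call $F\subseteq E$ \emph{small} if $|F|\leq3n$. For small $F$, put
\begin{align*}
W_F&=\{U\subseteq V:|U|\leq\nu/2\text{ and }\partial U\subseteq F\},\\
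H_F&=\{g:F\to\Ftwo\;\mid\;g(\partial U)=\chi(U)\text{ for all }U\in W_F\}.
\end{align*}
The following lemma is standard in proof complexity
(compare~\cite{Grigoriev,Schoenebeck}).

\begin{lemma}
\label{lma:local}
Let $F\subseteq F'$ be small.
\begin{enumerate}
\item $H_F$ is non-empty, and $|H_F|$ divides $2^{3n}$.
\item Restriction maps $H_{F'}$ onto $H_F$, and all its fibres have the
same size.
\item If $g\in H_F$ and $E_v\subseteq F$, then $g(E_v)=\chi(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard each power set $\Pow(Y)$ as a vector space over $\Ftwo$ under
symmetric difference. Then $\partial$ and $\chi$ are linear, and
functions $F\to\Ftwo$ are the same as linear functionals on $\Pow(F)$.
If $U\in W_F$, then $|U|\leq3n/\eta\leq\nu/4$. Hence $W_F$ is a subspace
of $\Pow(V)$, and by expansion $\partial$ is injective on it. So
$\lambda_F(\partial U)=\chi(U)$ defines a linear functional on the
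subspace $D_F=\{\partial U:U\in W_F\}$ of $\Pow(F)$, and $H_F$ is the
set of its linear extensions to $\Pow(F)$. This is a non-empty affine
space of dimension at most $3n$, which proves Part~1.

By definition, $D_{F'}\cap\Pow(F)=D_F$, and $\lambda_{F'}$ extends
$\lambda_F$. So restriction maps $H_{F'}$ into $H_F$. Moreover, any
$g\in H_F$ agrees with $\lambda_{F'}$ on the intersection of their
domains, and hence the two have a common linear extension to $\Pow(F')$.
Thus restriction is a surjective affine map, which proves Part~2. For
Part~3, take $U=\{v\}$.
\end{proof}

\paragraph{Covers and clashes}
We restate~\eqref{eq:parity} in terms of nouns. For each vertex $v$,
order the edges of $E_v$ as $e_v^1,e_v^2,e_v^3$, and take a noun
$p_{v,w}$ for each binary word $w$ of length $1$ or $2$. For the empty
word $w$, let $p_{v,w}$ be a noun $m$, the same for all $v$. We call
these nouns \emph{letters}. If $w$ has length $2$, let
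$\alpha_{v,w}:E_v\to\Ftwo$ be the unique function whose values on
$e_v^1,e_v^2$ spell $w$ and which satisfies
$\alpha_{v,w}(E_v)=\chi(v)$.

A \emph{cover at $v$} is a triple $(p_{v,w},p_{v,w0},p_{v,w1})$, where
$w$ has length $0$ or $1$. A \emph{clash} is a pair
$(p_{v,w},p_{v',w'})$, where $w$ and $w'$ have length $2$, and $v$ and
$v'$ are joined by an edge on which $\alpha_{v,w}$ and $\alpha_{v',w'}$
differ. There are $O(n)$ letters, covers and clashes.

\begin{lemma}
\label{lma:clash}
Let $Q$ be a set of letters with $m\in Q$. Suppose that, for every cover
$(p,p_0,p_1)$ with $p\in Q$, either $p_0\in Q$ or $p_1\in Q$. Then $Q$
contains both members of some clash.
\end{lemma}
\begin{proof}
For each $v$, two uses of the hypothesis yield a word $w(v)$ of length
$2$ with $p_{v,w(v)}\in Q$. If no two of these letters clashed, the
union of the functions $\alpha_{v,w(v)}$ would solve~\eqref{eq:parity}.
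\end{proof}

Say that $f:E\to\Ftwo$ \emph{activates} $p_{v,w}$ if $w$ is a prefix of
the word $f(e_v^1)f(e_v^2)$. In particular, $m$ is always activated. A
cover $(p,p_0,p_1)$ at $v$ is then in one of three states, determined by
the values of $f$ on $E_v$. It is \emph{idle} if none of its members is
activated, and it is \emph{in state $i$}, for $i=0,1$, if exactly $p$
and $p_i$ are. By Lemma~\ref{lma:local}, Part~3, for any clash
$(p_{v,w},p_{v',w'})$,
\begin{equation}
f\res(E_v\cup E_{v'})\in H_{E_v\cup E_{v'}}\ \Longrightarrow\
f\text{ does not activate both }p_{v,w}\text{ and }p_{v',w'}.
\label{eq:noclash}
\end{equation}
For otherwise $f$ would extend both $\alpha_{v,w}$ and $\alpha_{v',w'}$.

\paragraph{Parametrizations}
Let $\Gamma$ be a set of formulas, each with at most two nouns. A
\emph{parametrization} of $\Gamma$ assigns a finite structure $\fB_f$ to
every $f:E\to\Ftwo$, and a set $\sigma(p)$ of at most three edges to
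every noun $p$, subject to the following conditions. Here
$\sigma(S)=\bigcup_{p\in S}\sigma(p)$ and
$\sigma(\phi)=\sigma(N(\phi))$.
\begin{description}
\item[(P1)] All the $\fB_f$ have the same domain and the same
interpretation of every verb.
\item[(P2)] The set $p^{\fB_f}$ depends only on $f\res\sigma(p)$.
\item[(P3)] If $\gamma\in\Gamma$ and
$f\res\sigma(\gamma)\in H_{\sigma(\gamma)}$, then $\fB_f\models\gamma$.
\end{description}
If $g$ is defined on only part of $E$, we write $\fB_g$ for $\fB_f$,
where $f$ extends $g$ by zeros. By (P1) and (P2), if the domain of $g$
includes $\sigma(S)$, then $\fB_g\res S$ depends only on
$g\res\sigma(S)$. So a formula with $k$ nouns depends on at most $3k$
edges, however it uses the verbs.

\section{$\cR^*$: the cost of \emph{reductio}}
\label{sec:star}
In $\cR^*$ we represent the truth of a letter by its being non-empty.
The term $\forall(p,r)$ can detect emptiness, since it holds of
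everything when $p$ is empty.

\subsection{A lower bound for all extensions of $\cR^*$}
Let $\Gamma^*_n$ consist of the formula $\exists(m,m)$; the formulas
\begin{equation}
\forall(p,\forall(p',r)),\qquad\forall(p,\forall(p',\bar r))
\label{eq:sclash}
\end{equation}
for each clash $(p,p')$; and the formulas
\begin{align}
&\forall(p,\exists(x,\bar r)),\label{eq:s1}\\
&\forall(x,\exists(y,r)),\label{eq:s2}\\
&\forall(\forall(p_0,r),\forall(y,r)),\label{eq:s3}\\
&\forall(\exists(y,r),z),\label{eq:s4}\\
&\forall(\exists(z,r),p_1)\label{eq:s5}
\end{align}
for each cover $(p,p_0,p_1)$, where $x$, $y$ and $z$ are new nouns
belonging to that cover alone. This is a set of $O(n)$ $\cR^*$-formulas
whose only verb is $r$.

\begin{lemma}
\label{lma:starunsat}
$\Gamma^*_n$ is unsatisfiable.
\end{lemma}
\begin{proof}
Suppose $\fA\models\Gamma^*_n$, and let $Q$ be the set of letters which
are non-empty in $\fA$. Then $m\in Q$. Let $(p,p_0,p_1)$ be a cover with
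$p\in Q$ and $p_0\notin Q$. By~\eqref{eq:s1} and~\eqref{eq:s2}, there is
some $b\in y^\fA$. As $p_0$ is empty, \eqref{eq:s3} shows that every
element is related by $r$ to $b$. So $z^\fA=A$ by~\eqref{eq:s4}, and
then $p_1^\fA=A$ by~\eqref{eq:s5}. Thus $p_1\in Q$. By
Lemma~\ref{lma:clash}, both members of some clash are non-empty, which
contradicts~\eqref{eq:sclash}.
\end{proof}

\begin{lemma}
\label{lma:starparam}
$\Gamma^*_n$ has a parametrization.
\end{lemma}
\begin{proof}
The domain of $\fB_f$ is $B=\{a,b,b'\}$. The verb $r$ is interpreted as
$(B\times\{b\})\cup\{(a,b')\}$, so that everything is related to $b$ and
nothing to $a$. A letter is interpreted as $B$ if $f$ activates it, and
as $\emptyset$ otherwise. The nouns belonging to a cover are interpreted
according to its state:
\begin{center}
\begin{tabular}{l|ccc}
 & $x$ & $y$ & $z$\\
\hline
idle & $\emptyset$ & $\emptyset$ & $\emptyset$\\
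state $0$ & $\{a\}$ & $\{b'\}$ & $\{a\}$\\
state $1$ & $\{a\}$ & $\{b\}$ & $B$
\end{tabular}
\end{center}
All other nouns and verbs are empty. Let $\sigma$ take the value $E_v$
on the letters $p_{v,w}\neq m$ and on the nouns $x,y,z$ of the covers at
$v$, and the value $\emptyset$ on all other nouns. Then (P1) and (P2)
hold.

The formulas $\exists(m,m)$ and \eqref{eq:s1}--\eqref{eq:s5} are true in
every $\fB_f$. The first is clear. For~\eqref{eq:s1}, if $p$ is
non-empty then $x$ contains $a$, to which nothing is related.
Formula~\eqref{eq:s2} holds because $a$ is related to both $b$ and $b'$.
In~\eqref{eq:s3}, the first term is empty in state $0$, and the second
is $B$ in the other two states. For~\eqref{eq:s4}, the table makes $z$
equal to $\exists(y,r)$. In~\eqref{eq:s5}, the term $\exists(z,r)$ is
empty except in state $1$, when $p_1$ is $B$. Finally, the
formulas~\eqref{eq:sclash} are true whenever $p$ or $p'$ is empty, so
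for them (P3) follows from~\eqref{eq:noclash}.
\end{proof}

The next lemma says that each open hypothesis fixes at most $3k$ edges,
and that no contradiction can be reached while the fixed edges are few.

\begin{lemma}
\label{lma:game}
Let $(\cL,\X)$ be a system of width $k$, and let $\Gamma\subseteq\cL$
have a parametrization. If $(j+1)k\leq n$, then every formula in
$\cl_j(\Gamma)$ is true in some $\fB_f$.
\end{lemma}
\begin{proof}
For $g\in H_F$ with $|F|\leq3(n-k)$, define
\[
\Phi(g)=\{\phi\in\cL:\fB_h\models\phi\text{ for every }
h\in H_{F\cup\sigma(\phi)}\text{ extending }g\}.
\]
By Lemma~\ref{lma:local}, Part~2, there is at least one such $h$. So
every member of $\Phi(g)$ is true in some $\fB_f$, and $\Phi(g)$
contains no absurdity. By (P3), $\Gamma\subseteq\Phi(g)$. The truth of
$\phi$ in $\fB_h$ depends only on $h\res\sigma(\phi)$. Using
Lemma~\ref{lma:local}, Part~2, again, we see that for every small
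$F'\supseteq F\cup\sigma(\phi)$,
\begin{equation}
\phi\in\Phi(g)\quad\text{iff}\quad
\fB_h\models\phi\text{ for every }h\in H_{F'}\text{ extending }g.
\label{eq:enlarge}
\end{equation}

This has two consequences. First, $\Phi(g)$ is closed under $\X$. For if
$S$ is the set of nouns involved in an inference of $\X$, then
$F'=F\cup\sigma(S)$ is small; we apply~\eqref{eq:enlarge} with this $F'$
to each formula of the inference, and use soundness. Second, if
$g'\in H_{F''}$ extends $g$ and $|F''|\leq3(n-k)$, then
$\Phi(g)\subseteq\Phi(g')$. To see this, apply~\eqref{eq:enlarge} with
$F'=F''\cup\sigma(\phi)$.

We claim that $\Phi(g)$ is $i$-closed whenever $g\in H_F$ and
$|F|\leq3(n-(i+1)k)$. We have just proved this for $i=0$. Let $i>0$, and
suppose $\theta\notin\Phi(g)$. Choose $g'\in H_{F\cup\sigma(\theta)}$
extending $g$ with $\fB_{g'}\models\bar\theta$. The domain of $g'$ has
at most $3(n-ik)$ edges, so $\Phi(g')$ is defined, and by induction it
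is $(i-1)$-closed. It includes $\Phi(g)$. It also contains $\bar\theta$,
because the domain of $g'$ includes $\sigma(\bar\theta)$. Hence
$\cl_{i-1}(\Phi(g)\cup\{\bar\theta\})$ is a subset of $\Phi(g')$, and
contains no absurdity. This proves the claim.

Taking $i=j$ and letting $g$ be the empty function, we obtain
$\cl_j(\Gamma)\subseteq\Phi(g)$.
\end{proof}

\begin{theorem}
\label{theo:star}
Let $n\geq k\geq2$. The set $\Gamma^*_n$ is an unsatisfiable set of
$O(n)$ $\cR^*$-formulas with one verb. In any system of width $k$ over
$\cR^*$, every refutation of $\Gamma^*_n$ has depth at least
$\lfloor n/k\rfloor$ and contains at least $2^{\lfloor n/k\rfloor}-1$
applications of \textup{(RAA)}. In particular, there is no direct
refutation in any system of width $n$.
\end{theorem}
\begin{proof}
Unsatisfiability is Lemma~\ref{lma:starunsat}. Let
$j=\lfloor n/k\rfloor-1$. By Lemmas~\ref{lma:starparam}
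and~\ref{lma:game}, $\cl_j(\Gamma^*_n)$ contains no absurdity. So no
refutation has depth $j$ or less, and by Lemma~\ref{lma:count} none has
fewer than $2^{j+1}-1$ applications of (RAA).
\end{proof}

\begin{corollary}
\label{cor:star}
Neither $\cR^*$ nor any finite extension of it has a finite set of sound
syllogistic rules whose direct system is refutation-complete.
\end{corollary}
\begin{proof}
For large $n$, the instances of the rules form a system of width $n$.
\end{proof}

\subsection{A matching upper bound}
Let $\X_2$ be the set of all sound inferences in $\cR^*$ with at most
two antecedents. Each involves at most six nouns and six verbs. So
$(\cR^*,\X_2)$ is a system of width $6$, and $\X_2$ consists of the
instances of finitely many syllogistic rules. The next proposition shows
that, for fixed $k\geq6$, the depth and the exponent in
Theorem~\ref{theo:star} are optimal up to a constant factor. The idea of
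deciding which nouns are empty is due to McAllester and
Givan~\cite{MG}, and the model is that of~\cite[Section~5]{PHM}. We go
through the construction to check that it needs no further uses of
(RAA).

\begin{proposition}
\label{prop:upper}
In $(\cR^*,\X_2)$, every finite unsatisfiable set with $j$ nouns has a
refutation of depth at most $j$ with fewer than $2^{j+1}$ applications
of \textup{(RAA)}.
\end{proposition}
\begin{proof}
Say that $\Theta$ \emph{decides} $p$ if it contains $\exists(p,p)$ or
$\forall(p,\bar p)$. Refutations of $\Theta\cup\{\exists(p,p)\}$ and
$\Theta\cup\{\forall(p,\bar p)\}$ combine into a refutation of $\Theta$:
apply (RAA) once to each, and infer $\exists(p,\bar p)$ from the two
conclusions. Doing this for each noun in turn gives depth $j$ and
$2^{j+1}-2$ applications, provided that every unsatisfiable set which
decides all its nouns has a direct refutation. So let $\Theta$ be a
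non-empty set which decides all its nouns and has no direct refutation.
We construct a model.

Write $\vdash$ for direct derivability. All nouns below are nouns of
$\Theta$; the variable $c$, with or without decoration, ranges over
positive c-terms, and $d$ over all c-terms. Write $c\leq d$ if
$\Theta\vdash\forall(c,d)$. Then $c\leq c$, and $c\leq c'\leq d$ implies
$c\leq d$. Let
\[
A=\{\langle c_1,c_2,i\rangle:\Theta\vdash\exists(c_1,c_2),\ i\in\{0,1\}\}.
\]
This set is non-empty, since for any $p$ either $\exists(p,p)$ or
$\exists(\forall(p,r),\forall(p,r))$ is derivable. For
$a=\langle c_1,c_2,i\rangle\in A$, write $a\leq d$ if $c_1\leq d$ or
$c_2\leq d$. At most three inferences of $\X_2$ show that
\begin{equation}
a\leq c\text{ and }a\leq d\quad\text{imply}\quad\Theta\vdash\exists(c,d).
\label{eq:meet}
\end{equation}
Put $p^\fA=\{a:a\leq p\}$. For each verb $r$, put $(a,b)\in r^\fA$ if,
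for some $q$, either (i)~$a\leq\forall(q,r)$ and $b\leq q$, or
(ii)~$a\leq\exists(q,r)$ and $b=\langle q,q,1\rangle$.

We claim that $a\in c^\fA$ if and only if $a\leq c$. For nouns, this is
the definition. Let $c=\forall(p,r)$. If $a\leq c$, then $a\in c^\fA$
by~(i). Conversely, let $a\in c^\fA$. If $\forall(p,\bar p)\in\Theta$,
then $c'\leq c$ for every $c'$, so $a\leq c$. Otherwise
$\langle p,p,0\rangle\in p^\fA$, and $a$ is related to this element
through~(i). Thus $a\leq\forall(q,r)$ and $p\leq q$ for some $q$; the
latter gives $\forall(q,r)\leq c$, so again $a\leq c$.

Let $c=\exists(p,r)$. If $a\leq c$, then $\Theta\vdash\exists(c,c)$
by~\eqref{eq:meet}, so $\Theta\vdash\exists(p,p)$, and
$\langle p,p,1\rangle$ witnesses $a\in c^\fA$ by~(ii). Conversely, let
$(a,b)\in r^\fA$ with $b\leq p$. In case~(i),
$\Theta\vdash\exists(p,q)$ by~\eqref{eq:meet}, so
$a\leq\forall(q,r)\leq c$. In case~(ii), $q\leq p$, so
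$a\leq\exists(q,r)\leq c$. This proves the claim.

If $a\leq\bar c$, then $a\notin c^\fA$, for otherwise~\eqref{eq:meet}
would give $\Theta\vdash\exists(c,\bar c)$. So $a\leq d$ implies
$a\in d^\fA$ for every $d$. Together with the claim, this shows that
each $\forall(c,d)\in\Theta$ is true in $\fA$. A formula
$\exists(c,c')\in\Theta$ is witnessed by $\langle c,c',0\rangle$. A
formula $\exists(c,\bar c')\in\Theta$ is witnessed by
$\langle c,c,0\rangle$, since $c\leq c'$ would give
$\Theta\vdash\exists(c',\bar c')$. Hence $\fA\models\Theta$.
\end{proof}

\section{$\cR^\dagger$ and $\cR^{*\dagger}$: no indirect systems of
bounded width}
\label{sec:dagger}
\emph{Reductio} eventually refutes $\Gamma^*_n$ because the emptiness of
a noun is a fact about the whole structure, which a hypothesis can
settle. In $\cR^\dagger$ we can instead impose the parity constraints on
each element of $m$ separately. We then place all local solutions side
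by side in one structure, in equal numbers, so that no hypothesis can
favour one of them over another. The main task is to express
$p\subseteq p_0\cup p_1$ with a single verb whose interpretation does
not depend on $f$.

\paragraph{Setting up the proof}
Call $b$ a \emph{successor} of $a$ if $(a,b)\in r^\fA$, and call an
element \emph{terminal} if it has no successor. A \emph{path} is a
sequence of steps to successors, possibly with repeated elements. For
$Y\subseteq A$, let $\dia Y$ be the set of elements with some successor
in $Y$, and $\bx Y$ the set of elements with all their successors in
$Y$. Accordingly, we write $\dia l$ for the e-term $\exists(l,r)$, and
$\bx l$ for the e-term $\forall(\bar l,\bar r)$.

For $\mu_1,\dots,\mu_j\in\{\dia,\bx\}$, the expression
$l\sqsubseteq\mu_1\cdots\mu_jl'$ abbreviates the $j$
$\cR^\dagger$-formulas
\[
\forall(l,\mu_1u_1),\quad\forall(u_1,\mu_2u_2),\quad\dots,\quad
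\forall(u_{j-1},\mu_jl'),
\]
where the \emph{intermediate} nouns $u_1,\dots,u_{j-1}$ are used nowhere
else. (For $j=1$ this is just $\forall(l,\mu_1l')$.) As $\dia$ and $\bx$
are monotone, these formulas imply
$l^\fA\subseteq\mu_1\cdots\mu_jl'^\fA$. Conversely, if that inclusion
holds, they become true when we put
\begin{equation}
u_i^\fA=\mu_{i+1}\cdots\mu_jl'^\fA\qquad(1\leq i<j).
\label{eq:intermediate}
\end{equation}

Let $\Gamma^\dagger_n$ consist of the formula $\exists(m,m)$; the
formula $\forall(p,\bar p')$ for each clash $(p,p')$; the formulas
\begin{equation}
q\sqsubseteq\bx\dia o,\qquad\bar q\sqsubseteq\bx\bx\dia o,
\label{eq:d0}
\end{equation}
where $o$ and $q$ are two new nouns; and the formulas
\begin{gather}
p\sqsubseteq\dia x,\label{eq:d1}\\
x\sqsubseteq\dia\bx y,\qquad x\sqsubseteq\dia\dia\bx z,\label{eq:d2}\\
\bar p_0\sqsubseteq\bx\bx\bx\bar y,\qquad
\bar p_1\sqsubseteq\bx\bx\bx\bx\bar z\label{eq:d3}
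\end{gather}
for each cover $(p,p_0,p_1)$, where $x$, $y$ and $z$ are new nouns
belonging to that cover alone. This is a set of $O(n)$
$\cR^\dagger$-formulas whose only verb is $r$.

\begin{lemma}
\label{lma:daggerunsat}
$\Gamma^\dagger_n$ is unsatisfiable.
\end{lemma}
\begin{proof}
Suppose $\fA\models\Gamma^\dagger_n$. By~\eqref{eq:d0}, an element in
$q^\fA$ has no path of length $1$ to a terminal element, and an element
outside $q^\fA$ has no such path of length $2$. So no element has paths
of both kinds.

Let $(p,p_0,p_1)$ be a cover and let $a\in p^\fA$. By~\eqref{eq:d1}, $a$
has a successor $b\in x^\fA$. By~\eqref{eq:d2}, there is a path of
length $1$ from $b$ to some $b'\in\bx y^\fA$, and a path of length $2$
from $b$ to some $b''\in\bx z^\fA$. The elements $b'$ and $b''$ are not
both terminal. If $b'$ is not terminal, there is a path of length $3$
from $a$ into $y^\fA$, and $a\in p_0^\fA$ by~\eqref{eq:d3}. If $b''$ is
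not terminal, there is a path of length $4$ from $a$ into $z^\fA$, and
$a\in p_1^\fA$ by~\eqref{eq:d3}. Thus
$p^\fA\subseteq p_0^\fA\cup p_1^\fA$.

Now choose $a\in m^\fA$, and apply Lemma~\ref{lma:clash} to the set of
letters satisfied by $a$. We find that $a$ satisfies both members of a
clash $(p,p')$, contrary to $\forall(p,\bar p')$.
\end{proof}

\begin{lemma}
\label{lma:daggerparam}
$\Gamma^\dagger_n$ has a parametrization.
\end{lemma}
\begin{proof}
The domain of $\fB_f$ and the interpretation of $r$ are given by the
following tree with nine elements.
\[
\begin{array}{ccccccccc}
 & & b_1 & \to & b_2 & \to & b_3 & & \\
 & \nearrow & & & & & & & \\
a & \to & c_1 & \to & c_2 & \to & c_3 & \to & c_4\\
 & & & \searrow & & & & & \\
 & & & & c' & & & &
\end{array}
\]
A letter is interpreted as $\{a\}$ if $f$ activates it, and as
$\emptyset$ otherwise. The noun $o$ holds of everything, and $q$ of
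everything except $b_2$, $c_1$ and $c_3$. The nouns belonging to a cover
are interpreted according to its state:
\begin{center}
\begin{tabular}{l|ccc}
 & $x$ & $y$ & $z$\\
\hline
idle & $\emptyset$ & $\emptyset$ & $\emptyset$\\
state $0$ & $\{b_1\}$ & $\{b_3\}$ & $\emptyset$\\
state $1$ & $\{c_1\}$ & $\emptyset$ & $\{c_4\}$
\end{tabular}
\end{center}
Intermediate nouns are interpreted by~\eqref{eq:intermediate}, and all
other nouns and verbs are empty. Let $\sigma$ take the value $E_v$ on
the letters $p_{v,w}\neq m$, and on the nouns $x,y,z$ and the
intermediate nouns of the covers at $v$. Let it take the value
$\emptyset$ on all other nouns. Then (P1) and (P2) hold.

We check that the inclusions \eqref{eq:d0}--\eqref{eq:d3} hold for every
$f$. The elements with a terminal successor are exactly $b_2$, $c_1$ and
$c_3$. The only path of length $2$ starting at one of them is
$c_1\to c_2\to c_3$, and $c_3$ is not terminal. This
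gives~\eqref{eq:d0}. If $p$ is activated, then $x$ contains a successor
of $a$, which gives~\eqref{eq:d1}.

Consider~\eqref{eq:d2}. For an idle cover there is nothing to prove. In
state $0$ we have $b_1\to b_2\to b_3$, where $b_2$ satisfies $\bx y$ and
the terminal element $b_3$ satisfies $\bx z$. In state $1$ we have
$c_1\to c'$, where the terminal element $c'$ satisfies $\bx y$, and
$c_1\to c_2\to c_3$, where $c_3$ satisfies $\bx z$.

Consider~\eqref{eq:d3}. A path of length $3$ can end in $y$ only in
state $0$; it then starts at $a$, which satisfies $p_0$. A path of
length $4$ can end in $z$ only in state $1$; it then starts at $a$,
which satisfies $p_1$.

The formula $\exists(m,m)$ is always true, and for the formulas
$\forall(p,\bar p')$ condition (P3) follows from~\eqref{eq:noclash}.
\end{proof}

We now assemble these trees into structures which agree, up to
isomorphism, on the nouns they have in common.

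\begin{lemma}
\label{lma:family}
There are finite structures $\fA_S$, one for each set $S$ of at most $n$
nouns, such that:
\begin{enumerate}
\item if $\gamma\in\Gamma^\dagger_n$ and $N(\gamma)\subseteq S$, then
$\fA_S\models\gamma$;
\item if $S\subseteq T$ and $|T|\leq n$, then
$\fA_S\res S\cong\fA_T\res S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the parametrization of Lemma~\ref{lma:daggerparam}. The set
$\sigma(S)$ is small. Let $\fA_S$ be the disjoint union of
$2^{3n}/|H_{\sigma(S)}|$ copies of $\fB_g$ for each
$g\in H_{\sigma(S)}$, with no verb relating elements of different
copies. By Lemma~\ref{lma:local}, Part~1, this makes sense, and there
are $2^{3n}$ copies in all.

If $\gamma\in\Gamma^\dagger_n$ and $N(\gamma)\subseteq S$, then $\gamma$
is true in every copy, by (P3). Now $\gamma$ is $\exists(m,m)$, or has
one of the forms $\forall(l,l')$, $\forall(l,\dia l')$ and
$\forall(l,\bx l')$. Whether an element satisfies a literal, or a term
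$\dia l'$ or $\bx l'$, depends only on that element and its successors,
all of which lie in one copy. So $\gamma$ is true in the union. This
proves Part~1.

For Part~2, let $h\in H_{\sigma(T)}$ and $g=h\res\sigma(S)$. By (P1) and
(P2), $\fB_h\res S=\fB_g\res S$. By Lemma~\ref{lma:local}, Part~2, each
$g\in H_{\sigma(S)}$ arises in this way from exactly
$|H_{\sigma(T)}|/|H_{\sigma(S)}|$ functions $h$. Hence $\fA_T\res S$ is
the disjoint union of
\[
\frac{|H_{\sigma(T)}|}{|H_{\sigma(S)}|}\cdot
\frac{2^{3n}}{|H_{\sigma(T)}|}=\frac{2^{3n}}{|H_{\sigma(S)}|}
\]
copies of $\fB_g\res S$ for each $g\in H_{\sigma(S)}$. The same is true
of $\fA_S\res S$.
\end{proof}

The theorem below also covers a second way of discharging premises. Call
a finite set $\Xi$ of formulas \emph{exhaustive} if every structure
satisfies one of its members. \emph{Proof by cases} on $\Xi$ takes one
derivation of $\theta$ for each $\xi\in\Xi$, discharges $\xi$ in the
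corresponding derivation, and concludes $\theta$.

\begin{theorem}
\label{theo:dagger}
Let $n\geq2$. The set $\Gamma^\dagger_n$ is an unsatisfiable set of
$O(n)$ $\cR^\dagger$-formulas with one verb. It has no refutation,
direct or indirect, in any system of width $n$ over $\cR^\dagger$. This
remains so if proof by cases is allowed on all exhaustive sets involving
at most $n$ nouns.
\end{theorem}
\begin{proof}
Unsatisfiability is Lemma~\ref{lma:daggerunsat}. Let $(\cL,\X)$ be a
system of width $n$ over $\cR^\dagger$, and put
\[
\Delta=\{\phi\in\cL:\fA_{N(\phi)}\models\phi\}.
\]
Then $\Delta$ contains no absurdity, and it contains exactly one of
$\phi$ and $\bar\phi$ for each $\phi\in\cL$. By Lemma~\ref{lma:family},
Part~1, it includes $\Gamma^\dagger_n$. By Part~2 and~\eqref{eq:inv},
\begin{equation}
\phi\in\Delta\quad\text{iff}\quad\fA_T\models\phi,\qquad
\text{whenever }N(\phi)\subseteq T\text{ and }|T|\leq n.
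\label{eq:delta}
\end{equation}
Taking $T$ to be the set of nouns involved in an inference of $\X$, we
see from~\eqref{eq:delta} and soundness that $\Delta$ is closed under
$\X$. In the same way, $\Delta$ meets every exhaustive set involving at
most $n$ nouns.

We show by induction that a derivation whose undischarged premises lie
in $\Delta$ has its conclusion $\theta$ in $\Delta$. This is clear for a
single premise, and for a derivation ending in an inference of $\X$.
Suppose the last step is (RAA). If $\theta\notin\Delta$, then
$\bar\theta\in\Delta$, and the inductive hypothesis puts an absurdity in
$\Delta$, which is impossible. Suppose the last step is proof by cases
on $\Xi$. Choose $\xi\in\Xi\cap\Delta$, and apply the inductive
hypothesis to the corresponding derivation. This completes the
induction, and shows that no absurdity is derivable from
$\Gamma^\dagger_n$.
\end{proof}

\begin{corollary}
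\label{cor:dagger}
No finite extension of $\cR^\dagger$ or $\cR^{*\dagger}$ has a finite
set of sound syllogistic rules whose indirect system refutes all
unsatisfiable finite sets of $\cR^\dagger$-formulas with one verb. In
particular, no such system is complete.
\end{corollary}
\begin{proof}
For large $n$, the instances of the rules form a system of width $n$
over $\cR^\dagger$.
\end{proof}

The single inference $\Gamma^\dagger_n/\exists(m,\bar m)$ is sound and
involves $O(n)$ nouns, so Theorem~\ref{theo:dagger} is optimal up to a
constant factor. We also note that the structures $\fB_f$ and $\fA_S$
are finite. Theorems~\ref{theo:star} and~\ref{theo:dagger} therefore
hold even if the inferences are only required to be sound in finite
structures.

\section{Nested terms: no finite systems}
\label{sec:nested}
Kruckman and Moss~\cite{KM} study languages in which terms are built
recursively from nouns, and verbs are never negated. In our notation,
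the terms $\tau$ of their language $\cL_3$ are generated by the
operations $\forall(\tau,r)$ and $\exists(\tau,r)$; those of $\cL_4$ by
$\forall(\tau,r)$ and $\bar\tau$; and those of $\cL_5$ by all three. The
sentences are the expressions $\forall(\tau,\tau')$. The languages
$\cL_{3.5}$, $\cL_{4.5}$ and $\cL_{5.5}$ have the sentences
$\exists(\tau,\tau')$ as well. A syllogistic rule, in their sense, is a
scheme with finitely many premises whose variables range over nouns,
verbs, terms or sentences.

A term, however deep, contains exactly one noun. So a finite set of such
schemes has bounded width, and the same goes for a finite set of schemes
for proof by cases. This is still true if we add finitely many
sentence-forms, each satisfying~\eqref{eq:inv} and having finitely many
places for terms and verbs. In applying our results, we add to the
language any missing negations and any missing formulas of
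$\cR^{*\dagger}$, which does not affect these bounds.

\begin{corollary}
\label{cor:nested}
The following hold for the languages named, and for their extensions by
finitely many sentence-forms as just described.
\begin{enumerate}
\item Neither $\cL_3$ nor $\cL_{3.5}$ has a finite set of sound
syllogistic rules whose direct system is complete.
\item None of $\cL_4$, $\cL_{4.5}$, $\cL_5$ and $\cL_{5.5}$ has a
complete system consisting of finitely many sound syllogistic rules,
\textup{(RAA)}, and finitely many schemes for proof by cases on
exhaustive sets.
\end{enumerate}
\end{corollary}
\begin{proof}
In both parts, choose $n$ at least as large as the number of nouns in
any sentence or any instance of the given schemes.

For Part~1, we remove the negations from $\Gamma^*_n$, using a second
verb $s$ and a new noun $o$. Replace $\exists(m,m)$ by
$\forall(m,\forall(o,s))$, and replace~\eqref{eq:s1} by
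$\forall(p,\exists(x,s))$. For each clash $(p,p')$, take a new noun $u$
and replace~\eqref{eq:sclash} by
\begin{equation}
\forall(p,\exists(u,s)),\qquad\forall(p',\forall(u,r)),\qquad
\forall(\exists(u,r),o).
\label{eq:posclash}
\end{equation}
The result is a set $\Gamma$ of $\cL_3$-sentences. It entails
$\theta=\forall(m,\exists(o,s))$. This is trivial in a model where $m$
is empty. In any other model, the proof of Lemma~\ref{lma:starunsat}
gives a clash with both members non-empty. Then $o$ is non-empty
by~\eqref{eq:posclash}, and $\theta$ follows from
$\forall(m,\forall(o,s))$.

Modify the structures of Lemma~\ref{lma:starparam} by interpreting $s$
as $B\times B$ and $o$ as $\emptyset$. Interpret the noun $u$ of the
clash $(p,p')$ as $\{a\}$ if $p$ is activated and as $\emptyset$
otherwise, and put $\sigma(u)=\sigma(p)$. The middle formula
of~\eqref{eq:posclash} satisfies (P3) by~\eqref{eq:noclash}, and the
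other new formulas are true in every $\fB_f$. So we have a
parametrization of $\Gamma$. But $\theta$ is false in every $\fB_f$. By
Lemma~\ref{lma:game} with $j=0$, it is not directly derivable from
$\Gamma$.

For Part~2, interchange $r$ and $\bar r$ throughout $\Gamma^\dagger_n$,
and replace the interpretation of $r$ in each $\fA_S$ by its complement.
The statements of Lemmas~\ref{lma:daggerunsat} and~\ref{lma:family}
remain true. Every formula other than $\exists(m,m)$ now has one of the
forms $\forall(l,l')$, $\forall(l,\forall(l',r))$ and
$\forall(l,\overline{\forall(l',r)})$, and so is an $\cL_4$-sentence.
These sentences entail $\forall(m,\bar m)$. Define $\Delta$ as in the
proof of Theorem~\ref{theo:dagger}. It contains these sentences and
everything derivable from them. But it contains $\exists(m,m)$, and so
does not contain $\forall(m,\bar m)$.
\end{proof}

Both entailments in this proof have universal conclusions, so it makes
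no difference whether empty structures are admitted.

\section{Relation to other work}
\label{sec:related}
\paragraph{Non-existence of syllogistic systems}
The closest results are those of Pratt-Hartmann and Moss~\cite{PHM}.
Corollary~\ref{cor:star} strengthens their Corollary~5.2, which concerns
$\cR^*$ itself and assumes $\PTIME\neq\NPTIME$.
Corollary~\ref{cor:dagger} strengthens the final theorem of their
Section~6, which concerns $\cR^\dagger$ and $\cR^{*\dagger}$ themselves
and is proved with two verbs and some checking by computer. We take from
that proof the idea of neutralizing (RAA) by a set which is closed under
the rules and contains every formula or its negation. Their set is found
by examining the sentence-forms of $\cR^{*\dagger}$, whereas ours comes
from the isomorphisms of Lemma~\ref{lma:family}, which preserve all
forms at once. Their Lemma~6.1 simulates a clause with three nouns in
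the manner of~\eqref{eq:argument}, using a new verb for each clause,
interpreted in terms of the nouns. Formulas
\eqref{eq:d0}--\eqref{eq:d3} do a similar job with one verb, whose
interpretation is fixed. Pratt-Hartmann has proved further non-existence
theorems for syllogistics with numerical quantifiers~\cite{PH09,PH13}.

Complexity arguments in the style of~\cite{PHM} yield conditional
versions of Corollaries~\ref{cor:star} and~\ref{cor:dagger}. In a finite
extension, a finite refutation-complete direct system would put
satisfiability in $\PTIME$. A finite complete indirect system would put
it in $\NPTIME$, since one could guess a set like our $\Delta$ over the
nouns and verbs of the input. To obtain contradictions in this way one
needs $\PTIME\neq\NPTIME$ and $\NPTIME\neq\EXPTIME$, respectively, and
neither is known.

\paragraph{Completeness through extra syntax}
Pratt-Hartmann~\cite{PH14} showed that enlarging $\cR$ restores direct
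completeness, and Kruckman and Moss~\cite{KM} did the same for their
language $\cL_2$. For $\cL_3$ and the other languages of
Section~\ref{sec:nested}, they exclude syllogistic systems which are
\emph{boundedly} complete, assuming $\PTIME\neq\NPTIME$; here the
sentences of a proof must come from a set computable in polynomial time.
Corollary~\ref{cor:nested} removes both the boundedness condition and
the assumption. They leave open the problem of finding proof systems for
$\cL_4$, $\cL_{4.5}$ and $\cL_5$ in the original syntax. By the
corollary, no solution can consist of finitely many syllogistic rules,
\emph{reductio} and proof by cases. They do give complete systems for
extensions of $\cL_4$ and $\cL_{4.5}$ with infinitely many
sentence-forms, and these systems have unbounded width.

Moss~\cite{Moss} obtains completeness for a language with relative
clauses and negated nouns by introducing individual variables. The
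quantifier rules of such a calculus rely on a variable being fresh, and
so are not sound inferences in our sense.

\paragraph{Propositional proof complexity}
Parity equations were introduced as hard examples by
Tseitin~\cite{Tseitin} and placed on expanders by
Urquhart~\cite{Urquhart}. Width as a measure for resolution was
developed by Ben-Sasson and Wigderson~\cite{BSW}. The linear algebra in
Lemma~\ref{lma:local} follows Grigoriev~\cite{Grigoriev} and
Schoenebeck~\cite{Schoenebeck}. Lemma~\ref{lma:game} is a version of the
pebble-game argument used for Datalog by Feder and Vardi~\cite{FV} and
for resolution by Atserias and Dalmau~\cite{AD}, and the operators
$\cl_j$ are modelled on Kullmann's hierarchy~\cite{Kullmann}. Atserias
and Kolaitis~\cite{AK} use Tseitin's construction to build families of
multisets which are locally but not globally consistent; the counting in
Lemma~\ref{lma:family} is of the same kind. Our contribution lies in the
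two encodings with a single fixed verb, and in using them to obtain
bounds that do not depend on the language in which proofs are written.

\section{Conclusions}
\label{sec:conclusions}
We have asked which of the negative results of~\cite{PHM} can be
overcome by adding finitely many isomorphism-invariant sentence-forms.
The answer is that only the result on $\cR$ can, as
Table~\ref{tab:summary} shows.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
Fragment & In the fragment~\cite{PHM} & In the best finite extension\\
\hline
$\cS$, $\cS^\dagger$ & direct, complete & direct, complete\\
$\cR$ & direct, refutation-complete & direct, complete~\cite{PH14}\\
$\cR^*$ & indirect, complete & indirect only (Corollary~\ref{cor:star})\\
$\cR^\dagger$, $\cR^{*\dagger}$ & none & none (Corollary~\ref{cor:dagger})\\
\hline
\end{tabular}
\end{center}
\caption{Finite, sound syllogistic systems for the six fragments.}
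\label{tab:summary}
\end{table}

The last two rows have quantitative forms, which already hold with one
verb. For $\cR^*$, refutations of any fixed width require, in the worst
case, linearly many nested hypotheses and exponentially many
applications of \emph{reductio}; at width $6$, these amounts also
suffice. For $\cR^\dagger$, no amount of \emph{reductio} is enough: in
the worst case, some formula or inference of a refutation must involve a
constant fraction of all the nouns in the premises.

\end{document}
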